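# Subdifferentiability and geodesic completeness of locally compact Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the locally compact Hadamard spaces on which every proper lower semicontinuous convex function has a subgradient at each interior point of its domain: they are exactly the geodesically complete ones. This answers, for locally compact spaces, a question of Movahedi, Behmardi and Soleimani-damaneh. If a single geodesic of such a space cannot be prolonged, then some continuous convex function has infinite slope somewhere and is not locally Hölder of any exponent above $1/2$. This exponent is optimal. The proof rests on a support point theorem of Bishop–Phelps type. It also shows that a locally compact space with curvature bounded above and without isolated points has locally extendable geodesics if and only if all its spaces of directions have radius greater than $\pi/2$.

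**Keywords:** Subdifferential, Hadamard space, geodesic completeness, support point, convexity.

**MSC(2020):** Primary: 49J52; Secondary: 53C23, 52A41.

## 1. Introduction

A proper convex function on $\mathbb R^n$ is locally Lipschitz and subdifferentiable in the interior of its domain [14]. Optimality conditions, duality and subgradient methods all start from this fact. Hadamard spaces are now a standard setting for convex optimization, but there the fact can fail [3]. For instance, $[0,\infty)$ is an Hadamard space, all of its points are interior, and $-\sqrt t$ has no subgradient at $0$.

Ahmadi Kakavandi and Amini [1] used the quasi-inner product of Berg and Nikolaev [4] to define a dual space and a subdifferential on Hadamard spaces. Movahedi, Behmardi and Soleimani-damaneh [13] proved that a lower semicontinuous (lsc) convex function is subdifferentiable on a dense subset of the interior of its domain; see also [12]. They asked under which assumptions it is subdifferentiable on the whole interior. The closest result is due to Lewis, López-Acedo and Nicolae [9]: in a locally compact space with extendable geodesics, a convex function is locally Lipschitz and has a subgradient at each point of continuity.

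The difficulty lies in the converse, where a bad convex function must be produced from one non-extendable geodesic. For a convex subset of $\mathbb R^n$ this is done with a supporting hyperplane. An Hadamard space, however, usually has no nonconstant affine functions, and it may be infinite-dimensional even when it is compact. Moreover, the point where a geodesic stops need not admit anything like a supporting half-space, as the vertex of a plane sector of angle $3\pi/2$ shows.

In this paper, the converse is proved for all locally compact Hadamard spaces (Theorem 3.7). We introduce a nonlinear notion of support point and show that, as in the theorem of Bishop and Phelps [5], such points are dense in the boundary of the space. At a support point we construct a convex function of infinite slope. The obstruction therefore applies equally to the subdifferentials of [1, 7, 9] and to the proximal subdifferential of [13]. The construction also reveals a gap in regularity. On a locally compact Hadamard space, either all continuous convex functions are locally Lipschitz, or one of them fails to be locally Hölder of every exponent above $1/2$.

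There is a purely geometric consequence. Geodesic completeness is the hypothesis behind the structure theory of Lytchak and Nagano [10]. It follows from the nonvanishing of local homology [11], and for nonpositively curved complexes with finitely many shapes it is equivalent to the absence of free faces [6, II.5.10]. We obtain a necessary and sufficient criterion for all locally compact spaces with curvature bounded above and without isolated points. The role of a free face is played by a space of directions of radius at most $\pi/2$.

Notation and standard facts are collected in Section 2. The results are proved in Section 3, which ends with examples on their sharpness.

## 2. Preliminaries

Throughout, $(X,d)$ is an Hadamard space, that is, a complete CAT(0) space, with more than one point. We write $[x,y]$ for the segment joining $x$ and $y$, $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $d_y$ and $d_C$ for the distance to a point $y$ and to a set $C$. The Alexandrov angle between $[x,p]$ and $[x,z]$ is $\angle_x(p,z)$.

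The following facts can be found in [6, Chapters I.3 and II.1–II.3]. If $X$ is locally compact, then its closed balls are compact. Local geodesics are geodesics. The Hausdorff distance between $[a,p]$ and $[a,q]$ is at most $d(p,q)$. If $C$ is nonempty, closed and convex, then nearest points in $C$ exist and $d_C$ is convex. The midpoint $m$ of $[p,z]$ satisfies

$$d^2(x,m)\le \tfrac12d^2(x,p)+\tfrac12d^2(x,z)-\tfrac14d^2(p,z). \tag{2.1}$$

For $p,z\neq x$ we have

$$d^2(p,z)\ge d^2(x,p)+d^2(x,z)-2d(x,p)d(x,z)\cos\angle_x(p,z), \tag{2.2}$$

and the derivative of $d_p$ at $x$ along $[x,z]$ is $-\cos\angle_x(p,z)$ (the first variation formula).

The quasi-inner product is

$$\langle\overrightarrow{ab},\overrightarrow{xz}\rangle=\tfrac12\big(d^2(a,z)+d^2(b,x)-d^2(a,x)-d^2(b,z)\big).$$

Its absolute value is at most $d(a,b)d(x,z)$; see [4]. The dual space $X^*$ of [1] consists of the functionals $x^*=[t\overrightarrow{ab}]$, with $t\in\mathbb R$ and $a,b\in X$, given by $\langle x^*,\overrightarrow{xz}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xz}\rangle$.

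Let $f:X\to(-\infty,+\infty]$ be convex and let $x\in\operatorname{dom}f$. The subdifferential of $f$ at $x$ is

$$\partial f(x)=\{x^*\in X^*: f(z)-f(x)\ge\langle x^*,\overrightarrow{xz}\rangle\ \text{ for all } z\in X\},$$

and $\operatorname{dom}\partial f$ is the set of points where it is nonempty. The proximal subdifferential $\partial_Pf(x)\supseteq\partial f(x)$ of [13] consists of those $x^*$ for which there is $\sigma>0$ with

$$f(z)-f(x)\ge\langle x^*,\overrightarrow{xz}\rangle-\sigma d^2(x,z)$$

for all $z$ near $x$. The slope of $f$ at $x$ is

$$|\nabla f|(x)=\sup_{z\ne x}\frac{(f(x)-f(z))^+}{d(x,z)}=\limsup_{z\to x}\frac{(f(x)-f(z))^+}{d(x,z)},$$

where the two expressions agree by convexity. The bound on the quasi-inner product gives

$$\partial_Pf(x)\neq\emptyset\ \Longrightarrow\ |\nabla f|(x)<\infty. \tag{2.3}$$

We call $x$ a *terminal point* if some segment $[a,x]$ with $a\ne x$ cannot be prolonged beyond $x$, that is, if $x\notin[a,p]$ for every $p\neq x$. The *boundary* $bX$ is the closure of the set of terminal points. The space is *geodesically complete* if $bX=\emptyset$. The radius of the space of directions $\Sigma_x$ is

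$$\operatorname{rad}\Sigma_x=\inf_{p\ne x}\ \sup_{z\neq x}\ \angle_x(p,z).$$

**Lemma 2.1.** *Suppose that $X$ is locally compact and that $B(x,2r)$ contains no terminal point. If $q\in B(x,r)$ and $p\ne q$, then there is $w$ with $q\in[p,w]$ and $d(q,w)=r$.*

*Proof.* The set of $w\in\bar B(q,r)$ with $q\in[p,w]$ is compact and contains $q$. Choose $w$ in it farthest from $q$. If $d(q,w)<r$, then $w$ is a terminal point in $B(x,2r)$, a contradiction. □

## 3. Main results

Our first task is to find a substitute for supporting hyperplanes. Affine functions are not available, so we use convex ones and allow an error of second order.

**Definition 3.1.** A point $y\in X$ is a *support point* of $X$ if there is a Lipschitz convex function $k:X\to\mathbb R$ such that

$$k(y)=0,\qquad \inf_X k<0,\qquad k(z)\le d^2(y,z)\quad\text{for all } z\in X. \tag{3.1}$$

For example, if $X$ is a closed convex subset of a Hilbert space, then a maximum point of a continuous linear functional which is not constant on $X$ is a support point.

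The next theorem is the key step. Its proof looks for a point as far as possible from all long segments issuing from a fixed point. The distance to finitely many segments is a minimum of convex functions, and we replace this minimum by the familiar exponential smoothing. At an optimal point, the weights of the smoothing combine the distances into one convex function.

**Theorem 3.2.** *(Support points) Suppose that $X$ is locally compact. Then every neighborhood of a terminal point contains a support point.*

*Proof.* Suppose that $[a,x]$ cannot be prolonged beyond $x$. Since local geodesics are geodesics, the same holds for each of its nontrivial final subsegments. We may therefore assume that $r=d(a,x)>0$ is as small as we wish. The set

$$S=\{a\}\cup\{p\in X: d(a,p)=2r\}$$

is compact and does not contain $x$. The function $p\mapsto d(x,[a,p])$ is continuous and positive on $S$, so it has a minimum $\eta>0$. Choose $p_1,\dots,p_N\in S$ such that every point of $S$ is within $\eta/2$ of one of them, and put

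$$k_j=d_{[a,p_j]},\qquad j=1,\dots,N.$$

These functions are convex and $1$-Lipschitz. They satisfy

$$k_j(a)=0,\qquad k_j(x)\ge\eta,\qquad \min_j k_j(p)\le\eta/2\quad(p\in S).$$

Fix $\beta>0$ with $Ne^{-\beta\eta/2}<1$, and define

$$\Phi(z)=\sum_{j=1}^Ne^{-\beta k_j(z)}.$$

For every $p\in S$,

$$\Phi(x)\le Ne^{-\beta\eta}<e^{-\beta\eta/2}\le\Phi(p).$$

Hence the minimum of $\Phi$ on $\bar B(a,2r)$ is attained at a point $y$ of the open ball $B(a,2r)$. Moreover $\Phi(y)<1$, so $k_j(y)>0$ for every $j$. Set

$$w_j=\frac{e^{-\beta k_j(y)}}{\Phi(y)},\qquad k(z)=\sum_{j=1}^Nw_j\big(k_j(z)-k_j(y)\big).$$

The weights are positive and their sum is $1$. Thus $k$ is convex and $1$-Lipschitz, $k(y)=0$ and $k(a)<0$.

Choose $0<\rho\le1/\beta$ with $\bar B(y,\rho)\subseteq B(a,2r)$. We have $e^{-s}\le1-s+s^2$ for $|s|\le1$. So for $z\in\bar B(y,\rho)$,

$$1\le\frac{\Phi(z)}{\Phi(y)}=\sum_{j=1}^Nw_je^{-\beta(k_j(z)-k_j(y))}\le1-\beta k(z)+\beta^2d^2(y,z).$$

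Consequently $k(z)\le\beta d^2(y,z)\le d^2(y,z)/\rho$ on this ball. Outside it, $k(z)\le d(y,z)\le d^2(y,z)/\rho$. Therefore $\rho k$ satisfies (3.1), and $y$ is a support point with $d(x,y)<3r$. □

Support points can be recognized in the space of directions.

**Theorem 3.3.** *If $y$ is a support point, then $\operatorname{rad}\Sigma_y\le\pi/2$. If $\operatorname{rad}\Sigma_y<\pi$, then $y$ is a terminal point. Consequently, if $X$ is locally compact, then*

$$bX=\overline{\{y: y\text{ is a support point}\}}=\overline{\{y:\operatorname{rad}\Sigma_y\le\pi/2\}}.$$

*Proof.* Let $k$ satisfy (3.1) and put $s=|\nabla k|(y)$. Then $0<s<\infty$ and $k\ge-s\,d_y$. Given $\varepsilon\in(0,1)$, choose $p\neq y$ with

$$k(p)\le-(1-\varepsilon)s\,d(y,p).$$

Suppose that $z\ne y$ and $\theta=\angle_y(p,z)>\pi/2$, and put $\lambda=-\cos\theta\in(0,1]$. For small $\tau>0$, let $p_\tau\in[y,p]$ and $z_\tau\in[y,z]$ be at distances $\tau$ and $\lambda\tau$ from $y$. Let $m_\tau$ be their midpoint. By (2.2), $d^2(p_\tau,z_\tau)\ge\tau^2(1+3\lambda^2)$. Then (2.1) gives

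$$d^2(y,m_\tau)\le\frac{\tau^2}{2}(1+\lambda^2)-\frac{\tau^2}{4}(1+3\lambda^2)=\frac{\tau^2}{4}\sin^2\theta.$$

By the convexity of $k$ and (3.1),

$$-s\tau\sin\theta\le2k(m_\tau)\le k(p_\tau)+k(z_\tau)\le-(1-\varepsilon)s\tau+\tau^2.$$

Dividing by $\tau$ and letting $\tau\to0$, we get $\sin\theta\ge1-\varepsilon$. Hence $\angle_y(p,z)\le\pi/2+\arccos(1-\varepsilon)$ for all $z\ne y$. This proves the first assertion.

If $y$ is not terminal, then every segment $[p,y]$ has a prolongation, which makes the angle $\pi$ with it. Thus $\operatorname{rad}\Sigma_y=\pi$. This proves the second assertion, and the last one now follows from Theorem 3.2. □

We next turn a support point into a singularity of a convex function. The function $k/\varepsilon$ is very steep at $y$, but it is at most $4\varepsilon$ on $B(y,2\varepsilon)$. This allows us to cut it off without losing convexity.

**Lemma 3.4.** *Let $y$ be a support point. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(h)\ge h$, and $\omega(h)/\sqrt h\to0$ as $h\to0$. Then there are a continuous convex function $f:X\to\mathbb R$, a unit speed geodesic $\gamma$ issuing from $y$, and numbers $h_n\downarrow0$ such that*

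$$f(y)=0,\qquad |f|\le1+3d_y,\qquad \frac{f(\gamma(h_n))}{\omega(h_n)}\to-\infty.$$

*Proof.* Let $k$ satisfy (3.1). Let $\gamma$ be the unit speed geodesic from $y$ to a point where $k$ is negative. By convexity, there is $c>0$ such that $k(\gamma(h))\le-ch$ along $\gamma$.

For $0<\varepsilon\le1$, define

$$g_\varepsilon(z)=\begin{cases}\max\{k(z)/\varepsilon,\ 3d(y,z)-\varepsilon\},& d(y,z)<2\varepsilon,\\[2pt] 3d(y,z)-\varepsilon,& d(y,z)>\varepsilon.\end{cases}$$

On $B(y,2\varepsilon)$ we have $k/\varepsilon\le d_y^2/\varepsilon\le2d_y$. Where $d_y>\varepsilon$ we have $2d_y<3d_y-\varepsilon$. So the two formulas agree on the overlap of the two open sets. It follows that $g_\varepsilon$ is continuous and locally convex along every geodesic, and hence convex. Furthermore,

$$g_\varepsilon(y)=0,\qquad 3d_y-\varepsilon\le g_\varepsilon\le3d_y.$$

If $\varepsilon=\sqrt{ch}$, then $k(\gamma(h))/\varepsilon\le-\varepsilon$, and therefore

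$$g_\varepsilon(\gamma(h))=3h-\varepsilon.$$

Choose $h_n\downarrow0$ in the domains of $\gamma$ and $\omega$ so that $\varepsilon_n=\sqrt{ch_n}$ satisfies $4^n\omega(h_n)\le\varepsilon_n\le1$. Put

$$f=\sum_{n=1}^\infty2^{-n}g_{\varepsilon_n}.$$

The series converges uniformly on bounded sets. Hence $f$ is continuous and convex, with $f(y)=0$ and $|f|\le1+3d_y$. Finally,

$$f(\gamma(h_n))\le3h_n-2^{-n}\varepsilon_n\le(3-2^n)\,\omega(h_n).\qquad\square$$

In fact, one convex function detects the entire boundary.

**Theorem 3.5.** *Suppose that $X$ is locally compact, and let $\omega$ be as in Lemma 3.4. There is a continuous convex function $F:X\to\mathbb R$ with the following properties.*

(i) *For all $y$ in a dense subset of $bX$,*

$$\limsup_{z\to y}\frac{F(y)-F(z)}{\omega(d(y,z))}=+\infty.$$

(ii) *For all $y$ in a dense $G_\delta$ subset of $bX$, we have $|\nabla F|(y)=+\infty$ and $\partial F(y)=\partial_PF(y)=\emptyset$.*

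*Proof.* We may assume that $bX\ne\emptyset$. Since $X$ is separable, Theorem 3.3 gives a finite or countable set of support points $y_1,y_2,\dots$ which is dense in $bX$. Let $f_m$ be the function given by Lemma 3.4 at $y_m$. Fix $o\in X$ and put

$$c_m=\frac{2^{-m}}{1+d(o,y_m)},\qquad F=\sum_mc_mf_m.$$

We have $|c_mf_m|\le3\cdot2^{-m}(1+d_o)$, so $F$ is continuous and convex.

Fix $m$, and let $\gamma$ and $h_n$ be those associated with $f_m$. The function $G=F-c_mf_m$ is finite and convex. Hence there is a constant $C$ with $G(\gamma(h))-G(y_m)\le Ch$ along $\gamma$. Thus

$$F(\gamma(h_n))-F(y_m)\le Ch_n+c_mf_m(\gamma(h_n)).$$

Dividing by $\omega(h_n)\ge h_n$ proves (i) at $y_m$. It also shows that $|\nabla F|(y_m)=+\infty$.

Since $F$ is continuous, the supremum formula for the slope shows that $|\nabla F|$ is lsc. The set where it is infinite is therefore a $G_\delta$ set containing every $y_m$. Now (ii) follows from (2.3). □

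Away from the boundary, the Euclidean picture survives. At points of continuity, the following theorem is essentially [9, Lemma 4.3 and Theorem 4.11]. We include a proof which starts from lower semicontinuity and produces an element of $X^*$.

**Theorem 3.6.** *Suppose that $X$ is locally compact, $f$ is proper, lsc and convex, and $x\in\operatorname{int}(\operatorname{dom}f)\setminus bX$. Then $f$ is Lipschitz near $x$ and $\partial f(x)\neq\emptyset$.*

*Proof.* Choose $r>0$ with $\bar B(x,2r)\subseteq\operatorname{dom}f\setminus bX$. Let $A$ be a finite subset of this ball such that every point of the ball is within $r$ of $A$. Put $M=\max_Af$ and $K=\{f\le M\}$. The set $K$ is closed and convex, and $d_K\le r$ on $\bar B(x,2r)$.

Suppose that $q\in B(x,r)\setminus K$, and let $p$ be its nearest point in $K$. By Lemma 2.1, $[p,q]$ can be prolonged by the length $r$ to a point $w\in B(x,2r)$. Since $d_K$ is convex, $d_K(p)=0$ and $d_K(q)=d(p,q)$, we get $d_K(w)\ge d(p,w)>r$. This is a contradiction. Hence $f\le M$ on $B(x,r)$.

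For $z\in B(x,r)$, Lemma 2.1 gives $z'\in B(x,r)$ such that $x$ is the midpoint of $[z,z']$. Thus $f(z)\ge2f(x)-M$. Now let $p\ne q$ be points of $B(x,r/2)$, and prolong $[p,q]$ by the length $r/2$ to $w\in B(x,r)$. Then

$$\frac{f(q)-f(p)}{d(p,q)}\le\frac{f(w)-f(q)}{r/2}\le L:=\frac{4(M-f(x))}{r}.$$

So $f$ is $L$-Lipschitz on $B(x,r/2)$.

Let $x_n$ minimize $f+\frac n2d_x^2$ on $\bar B(x,r/4)$. Comparison with $x$ gives $n\,d(x_n,x)\le2L$. For large $n$, the point $x_n$ is therefore a local minimizer of this convex function, and hence a global one. If $x_n=x$ for some such $n$, then differentiation along geodesics from $x$ shows that $x$ minimizes $f$. In this case $0\in\partial f(x)$.

Otherwise, prolong $[x_n,x]$ to a point $e_n$ with $d(x,e_n)=r$, and put

$$t_n=\frac{n\,d(x_n,x)}{d(x_n,e_n)}\in[0,2L/r].$$

For $z\neq x_n$, convexity, the first variation formula and (2.2) give

$$\begin{aligned}f(z)-f(x_n)&\ge n\,d(x_n,x)\,d(x_n,z)\cos\angle_{x_n}(x,z)\\&=t_n\,d(x_n,e_n)\,d(x_n,z)\cos\angle_{x_n}(e_n,z)\ \ge\ t_n\langle\overrightarrow{x_ne_n},\overrightarrow{x_nz}\rangle.\end{aligned}$$

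Along a subsequence, $t_n\to t$ and $e_n\to e$. Since $x_n\to x$ and $f(x_n)\to f(x)$, we obtain $[t\overrightarrow{xe}]\in\partial f(x)$. □

We can now answer the question which follows Theorem 3.10 of [13]. It is phrased there as the equality $\operatorname{dom}\partial f=\operatorname{int}(\operatorname{dom}f)$. The indicator function of $[0,1]\subset\mathbb R$ has subgradients at the endpoints, so the issue is the inclusion in (ii) below.

**Theorem 3.7.** *(Characterization) For a locally compact Hadamard space $X$, the following are equivalent.*

(i) *$X$ is geodesically complete.*

(ii) *$\operatorname{int}(\operatorname{dom}f)\subseteq\operatorname{dom}\partial f$ for every proper lsc convex function $f$.*

(iii) *$\partial_Pf(x)\ne\emptyset$ for every continuous convex $f:X\to\mathbb R$ and every $x\in X$.*

(iv) *Every continuous convex $f:X\to\mathbb R$ is locally Lipschitz.*

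(v) *Every continuous convex $f:X\to\mathbb R$ is, near each point, Hölder continuous of some exponent greater than $1/2$.*

(vi) *$\operatorname{rad}\Sigma_x>\pi/2$ for every $x\in X$.*

*Proof.* By Theorem 3.3, (i) and (vi) are equivalent. By Theorem 3.6, (i) implies (ii) and (iv). Clearly (ii) implies (iii), and (iv) implies (v).

Suppose that (i) fails, and apply Theorem 3.5 with

$$\omega(h)=h+\frac{\sqrt h}{1+|\log h|}.$$

The resulting function $F$ violates (iii). It also violates (v), because $h^\alpha/\omega(h)\to0$ as $h\to0$ for every $\alpha>1/2$. □

**Remark 3.8.** Let $C$ be a closed convex locally compact subset, with more than one point, of an arbitrary Hadamard space. Apply Theorems 3.5 and 3.6 to $C$, and use (2.3) in the ambient space. It follows that $C\setminus bC$ is the largest relatively open subset of $C$ on which all lsc convex functions with domain $C$ are subdifferentiable. For $C\subseteq\mathbb R^n$, this set is the relative interior of $C$.

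Our first corollary says exactly when "dense" can be replaced by "residual" in the density theorem of [13].

**Corollary 3.9.** *Suppose that $X$ is locally compact. Then $\operatorname{dom}\partial f$ contains a residual subset of $\operatorname{int}(\operatorname{dom}f)$ for every proper lsc convex $f$ if and only if $bX$ has empty interior.*

*Proof.* If $bX$ has empty interior, then Theorem 3.6 provides an open dense subset. If $bX$ contains a nonempty open set $U$, then $\operatorname{dom}\partial F\cap U$ is meager for the function $F$ of Theorem 3.5. By Baire's theorem, $\operatorname{dom}\partial F$ is not residual. □

The equivalence of (i) and (vi) holds under any upper curvature bound.

**Corollary 3.10.** *Let $Y$ be a locally compact metric space with curvature bounded above and without isolated points. Every geodesic segment in $Y$ can be prolonged as a local geodesic if and only if $\operatorname{rad}\Sigma_y>\pi/2$ for every $y\in Y$.*

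*Proof.* If all segments can be prolonged, then all these radii equal $\pi$. Conversely, suppose that $[a,x]$ cannot be prolonged beyond $x$. After rescaling $Y$ and shortening the segment, we may assume that it lies in a compact convex CAT(1) ball $B=\bar B(x,R)$ with $R<\pi/4$.

The Euclidean cone $X$ over $B$ is a locally compact Hadamard space [6, II.3.14]. Its nonradial geodesics project to reparametrized geodesics of $B$ [6, I.5.10]. Hence the segment from $(1,a)$ to $(1,x)$ cannot be prolonged. By Theorem 3.3, there is a point $(t,y)$ with $t>0$, $d(x,y)<R$ and $\operatorname{rad}\Sigma_{(t,y)}\le\pi/2$.

The space $\Sigma_{(t,y)}$ is the spherical suspension of $\Sigma_y$. Given a small $\varepsilon>0$, choose a point in it which is within $\pi/2+\varepsilon$ of all other points. Comparison with the two poles shows that it is within $\varepsilon$ of a point $\xi$ of the equator $\Sigma_y$. Then all of $\Sigma_y$ is within $\pi/2+2\varepsilon$ of $\xi$. Thus $\operatorname{rad}\Sigma_y\le\pi/2$. □

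Bi-Lipschitz maps need not preserve convex functions or dual spaces. Nevertheless, combining Theorem 3.7 with the structure theory of [10] gives the following.

**Corollary 3.11.** *Let $h:X\to Y$ be a locally Lipschitz homeomorphism between locally compact Hadamard spaces. If $X$ has the equivalent properties of Theorem 3.7, then so does $Y$.*

*Proof.* Suppose that $[a,y]\subseteq Y$ cannot be prolonged beyond $y$. Let $T$ be the set of $z\neq a$ such that $[a,z]$ cannot be prolonged beyond $z$. For $z\in T$, the space $Y\setminus\{z\}$ contracts along geodesics to $a$. The complement of a point is homotopy equivalent to its space of directions [8]. Hence $\Sigma_u$ is contractible for every $u\in h^{-1}(T)$.

By [10, Theorems 1.1 and 1.2], all sufficiently small balls about $h^{-1}(y)$ have the same finite topological dimension $n\ge1$. Let $U$ be such a ball. The tangent cones at points of $U$ have dimension at most $n$, and they are geodesically complete [10, Corollary 5.7].

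If the tangent cone at $u\in U$ splits off $\mathbb R^{n-1}$, then $\Sigma_u$ is the join of $\mathbb S^{n-2}$ with a finite, possibly empty, set which is not a singleton. So $\Sigma_u$ is not contractible. For $n=1$ this already contradicts $y\in T$. For $n\geq2$, the points without such a splitting form a countable union of bi-Lipschitz images of compact subsets of $\mathbb R^{n-2}$ [10, Theorem 1.6]. Hence $T\cap h(U)$ is covered by countably many Lipschitz images of compact subsets of $\mathbb R^{n-2}$.

Choose $0<\rho<d(a,y)$ with $\bar B(y,\rho)\subseteq h(U)$. The union of the segments $[a,p]$ with $d(y,p)=\rho$ is compact and misses $y$. Let $V$ be its complement in $B(y,\rho)$. For $v\in V$, no prolongation of $[a,v]$ can leave $B(y,\rho)$ after passing $v$. A longest prolongation therefore ends in $T\cap h(U)$.

So $V$ is covered by the segments $[a,z]$ with $z\in T\cap h(U)$, and hence by countably many Lipschitz images of subsets of $\mathbb R^{n-1}$. Its Hausdorff dimension, and thus its topological dimension, is at most $n-1$. This is impossible, since $h^{-1}(V)$ is a neighborhood of $h^{-1}(y)$. □

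The first of the following examples shows that the exponent $1/2$ in Theorem 3.7 is optimal. The other two show that the theorem fails without local compactness. They use the fact that attaching rays at points of an Hadamard space gives an Hadamard space; compare [10, Example 4.2].

**a.** Let $X=\{(s,t)\in\mathbb R^2:t\le s^2/2\}$ with its length metric. This simply connected flat surface with boundary is a locally compact Hadamard space [2]. The vertical segment ending at the origin cannot be prolonged.

Consider the map

$$P:\mathbb R^2\to X,\qquad P(u,v)=\Big(\frac{u+v}2,\frac{uv}2\Big).$$

It is affine in each variable. If $f:X\to\mathbb R$ is continuous and convex, then $f\circ P$ is continuous and convex in each variable, and hence locally Lipschitz. Since

$$f(s,t)=(f\circ P)\big(s-\sqrt{s^2-2t},\ s+\sqrt{s^2-2t}\big),$$

every continuous convex function on $X$ is locally Hölder of exponent $1/2$.

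**b.** Let $Q=\{q\in\ell^2:|q_n|\le2^{-n}\text{ for all }n\}$, and attach a ray at every point of $Q\setminus\{0\}$. The resulting space $X$ is geodesically complete, since segments ending at $0$ can be prolonged by symmetry. Write $(q,\tau)$ for the point at height $\tau$ above $q$, let $v=(1/n)_{n\ge1}$, and put

$$f(q,\tau)=\langle v,q\rangle+\|v\|\tau.$$

This function is Lipschitz and convex.

For $a=(a',\alpha)$ and $z\in Q$ we have $d^2(a,z)=(\alpha+\|a'-z\|)^2$, where $\alpha=0$ if $a'=0$. This expression is differentiable at $z=0$, and its gradient is a multiple of $a'$. Suppose that $[t\overrightarrow{ab}]\in\partial_Pf(0)$, where $b$ lies above $b'$. Testing along each coordinate axis in both directions shows that $v\in\operatorname{span}\{a',b'\}$. This is impossible because $2^nv_n$ is unbounded. Thus (i) holds, while (ii) and (iii) fail.

**c.** Take a closed plane sector of angle $3\pi/2$ with its length metric, and attach a ray at every boundary point except the vertex. The vertex is the only terminal point, and its space of directions has radius $3\pi/4$. So (vi) holds and (i) fails.

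Property (iv) holds as well. A segment $[p,q]$ can be prolonged to a ray beyond $q$, except possibly when it lies on an interior ray of the sector and points towards the vertex. The pairs $(p,q)$ which admit such a prolongation are therefore dense. For a continuous convex function, the local Lipschitz estimate in the proof of Theorem 3.6 holds for these pairs, and it extends to all pairs by continuity.

Two questions are left open by these results. We do not know whether (ii) implies (i) in Hadamard spaces which are not locally compact. We also do not know whether Corollary 3.11 holds for arbitrary homeomorphisms.
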